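# Between Separation and Linear Separability: A Sharp Threshold for Robust Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Two assumptions are known to yield decision trees that are robust to $\ell_\infty$ perturbations. Under $r$-separation the tree size is exponential in the dimension $d$, and under linear separability with margin $\gamma$ it is independent of $d$. Moshkovitz, Yang and Chaudhuri asked whether the second assumption can be weakened. The two assumptions are the ends of one scale, whose $k$-th level requires every $k$ examples to be linearly separable with margin $\gamma$. We determine the logarithm of the worst-case tree size at every level, up to a factor polynomial in $k$. The answer is governed by $de^{-kI}$, where $I$ is an explicit function of the margin and the robustness radius. This gives a sharp threshold. Let $k=\alpha\ln d$. If $\alpha I<1$, the size is $\exp(d^{1-\alpha I+o(1)})$. If $\alpha I>1$, a risk score of constant length suffices. The lower bound applies to every representation of classifiers. The upper bound follows from a Kirchberger-type theorem with a small set of exceptional features.

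## 1 Introduction

A classifier used for consequential decisions should be small enough to read and stable under small changes of its input. Whether such a classifier exists depends on the geometry of the data. Moshkovitz et al. (2021) studied this question for decision trees on $[-1,1]^d$, under two assumptions.

The first is *$r$-separation*: examples with opposite labels are at $\ell_\infty$ distance at least $2r$. For constant $r$, they showed that the worst-case tree size is $2^{\Theta(d)}$. The second is *linear separability with margin $\gamma$*. Here they built a risk score with $O(\gamma^{-2}\log(1/\epsilon))$ conditions and robust error $\epsilon$ at radius $\gamma/2$. They left open whether a weaker assumption gives similar guarantees.

In this paper we determine how far their assumption can be relaxed toward $r$-separation. Call a dataset *$(k,\gamma)$-separable* if every $k$ of its examples are linearly separable with margin $\gamma$. The separator may depend on the $k$ examples. The case $k=2$ is exactly $r$-separation with $r=\gamma$, and $k=\infty$ is linear separability. Moreover, $(k,\gamma)$-separability is the strongest consequence of linear separability that can be checked $k$ examples at a time. A lower bound for it therefore holds for every such weakening.

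The known arguments leave most of this scale open. The lower bound for $k=2$ uses parity, which already fails to be separable at $k=4$. In the other direction, a sampling argument recovers linear separability once $k$ is a large multiple of $\gamma^{-2}\log d$, but gives nothing for much smaller $k$.

We show that at robustness radius $\rho<\gamma$ the data behaves as if it had
$$m=d\,e^{-kI(g)},\qquad g=\frac{\gamma-\rho}{1-\rho},$$
features. Here $I(g)$ is the large-deviation rate for an average of fair signs to reach $g$. For the lower bound, we construct a $(k,\gamma)$-separable dataset with $\exp(m/\mathrm{poly}(k))$ examples whose labels, after a perturbation of size $\rho$, are pure noise.

The matching upper bound rests on a structural fact. Every $(k,\gamma)$-separable dataset has $O(m)$ *exceptional* features such that, once these are approximately known, the labels can be predicted robustly by a risk score. To find them, we greedily try to assemble $k$ examples that violate the assumption. The attempt must get stuck, and the features that block it are the exceptional ones.

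Our contributions are the following.

**Tree size at every level.** For fixed $\gamma$ and $\rho$, the logarithm of the worst-case tree size is $\min\{d,\ m+\ln(1/\epsilon)\}$, up to a factor $\mathrm{poly}(k)$. This holds for all $d$, $k$ and $\epsilon\le 1/3$ (Theorem 1).

**A sharp limit on weakening linear separability.** Dimension-free guarantees appear at $k=(1+o(1))\ln d/I(g)$. At any fixed fraction of this value, trees need $\exp(d^{\Omega(1)})$ leaves, and risk scores of any length can be asymptotically no better than guessing (Theorem 6). Equivalently, there is an exact radius beyond which robustness and interpretability become incompatible (Corollary 1).

**A local-to-global theorem for every $k$.** We bound the number of features that must be fixed for local separability to become linear separability, and we find these features in polynomial time (Theorem 4).

## 2 Related Work

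**Separation and trees.** Yang et al. (2020) proposed $r$-separation as a sufficient condition for robustness. The closest work to ours is Moshkovitz et al. (2021), who treat $k=2$ and $k=\infty$. Their dimension-free bounds use boosting (Freund, 1995; Kearns & Mansour, 1999). Bressan et al. (2024) classify the rates at which trees can approximate a fixed concept. Freund (1995) showed that order $\gamma^{-2}\log(1/\epsilon)$ weak hypotheses are necessary for boosting, and we regard the case $k=\infty$ of our lower bound as folklore. Our contribution concerns the intermediate levels.

**Local-to-global convexity.** Kirchberger (1903) proved that a finite labeled set in $\mathbb R^d$ is linearly separable if every $d+2$ of its points are. Approximate theorems of this kind are dimension-free in Euclidean space (Adiprasito et al., 2020). In $\ell_\infty$, a convex combination can be approximated by $k$ points with error $O(\sqrt{\log d/k})$ (Althöfer, 1994; Lipton & Young, 1994). Ivanov (2026) derives local-to-global estimates for $\ell_1$ problems. The logarithm cannot be removed (Klein & Young, 2015; Ivanov & Kadets, 2026). These results measure the loss in one global solution. Ours also describes the data when $k$ is too small for a global solution to exist.

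**Techniques.** Our hard dataset is a version, with a margin and a perturbation, of the random constructions of separating systems and $k$-independent families (Friedman et al., 1969; Kleitman & Spencer, 1973). There the corresponding quantity is $d2^{-k}$. Our algorithm combines greedy selection under an exponential potential (Young, 1995) with the freezing of nearly violated constraints (Beck, 1991; Lovett & Meka, 2015). Sampling a short vote from a vote with a margin follows Schapire et al. (1998). Averaging over thresholds, and deriving robustness from monotonicity, follow Moshkovitz et al. (2021).

## 3 Preliminaries

**Robustness.** A *dataset* is a finite set $D\subseteq[-1,1]^d\times\{-1,+1\}$ with a probability distribution $\mu$ on it. Let $\mathbb B(x,\rho)$ be the closed $\ell_\infty$ ball of radius $\rho$ around $x$. The *robust error* of $h:\mathbb R^d\to\{-1,+1\}$ is
$$\Pr_{(x,y)\sim\mu}\big[\exists x'\in\mathbb B(x,\rho):\ h(x')\ne y\big].$$
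It is one minus the astuteness of Wang et al. (2018). For $\rho=0$ it is the ordinary error.

**Interpretability.** The inner nodes of a decision tree test conditions $x_i\ge a$. The *size* of a tree is its number of leaves. A *risk score* of length $T$ predicts $+1$ when a weighted sum of $T$ conditions, plus a bias, is positive. It is computed by a tree of size at most $2^T$. Our risk scores have weights $\pm1$ and an integer bias, and conditions may repeat. Our lower bounds allow real weights.

**Separability.** A bounded labeled set is *$\gamma$-linearly separable* if there are $w$ with $\|w\|_1=1$ and $b\in\mathbb R$ such that $y(w\cdot x+b)\ge\gamma$ for all its elements. A set with only one label always qualifies. By the separating hyperplane theorem, a set with both labels qualifies if and only if the convex hulls of its two classes are at $\ell_\infty$ distance at least $2\gamma$.

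A dataset is *$(k,\gamma)$-separable* if every subset of at most $k$ examples is $\gamma$-linearly separable. Moshkovitz et al. (2021) take $b=0$. Allowing a bias strengthens our upper bounds, and our lower bounds use only $b=0$.

**Parameters.** Throughout, $0\le\rho<\gamma<1$ are fixed, $k\ge2$, and $g=(\gamma-\rho)/(1-\rho)$. Let $S=S(d,k,\epsilon)$ be the least $s$ such that every $(k,\gamma)$-separable dataset in dimension $d$ has a tree of size at most $s$ with robust error at most $\epsilon$. Define
$$I(g,\theta)=\frac{1+g}{2}\ln\frac{1+g}{1+\theta}+\frac{1-g}{2}\ln\frac{1-g}{1-\theta},\qquad I(g)=I(g,0),\qquad m=de^{-kI(g)}.$$
Thus $I(g,\theta)$ is the relative entropy between random signs with means $g$ and $\theta$. As $\theta$ goes from $0$ to $g$, it decreases strictly from $I(g)\le\ln2$ to $0$.

## 4 Local Separability and Interpretability

Our main theorem gives the dependence of the tree size on $d$, $k$ and $\epsilon$.

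**Theorem 1.** *There is $C=C(\gamma,\rho)$ such that for all $d\ge1$, $k\ge2$ and $0<\epsilon\le1/3$,*
$$k^{-C}\Lambda\ \le\ \ln S(d,k,\epsilon)\ \le\ k^{C}\Lambda,\qquad\text{where}\quad \Lambda=\min\Big\{d,\ de^{-kI(g)}+\ln\frac1\epsilon\Big\}.$$

This section presents the lower bounds, which are proved in Section A.1. Section 5 presents the upper bounds, and Section A.3 combines them.

### 4.1 The hard dataset

For $\theta\in[0,1)$, let $\nu_\theta$ be the following distribution. Draw a uniform label $y$. Independently, draw $\xi\in\{-1,1\}^d$ with independent coordinates of mean $\theta$. Output $(x,y)$, where
$$x=y\big(\rho\mathbf 1+(1-\rho)\xi\big)\in[-1,1]^d.$$
The term $y\rho\mathbf 1$ contributes to the margin, but an adversary can erase it by moving $x$ to
$$\tilde x=(1-\rho)\,y\,\xi .$$
The point $\tilde x$ lies in the cube $Q=\{\pm(1-\rho)\}^d$. When $\theta=0$, it is independent of $y$.

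For any $k$ examples, roughly an $e^{-kI(g,\theta)}$ fraction of the features happen to agree with the labels unusually well. Averaging these features separates the $k$ examples. This succeeds for all $k$-subsets of a very large sample at once.

**Theorem 2.** *Let $0\le\theta<g$ and $n\ge2$, with $\ln n\le de^{-kI(g,\theta)}/(6k^6)$. With probability at least $3/4$, a sample of $n$ independent examples from $\nu_\theta$ is $(k,\gamma)$-separable.*

### 4.2 Lower bounds

For $\theta=0$, a robust classifier has to memorize random labels. This is costly in every representation.

**Theorem 3.** *Let $n\ge2$ with $\ln n\le m/(6k^6)$. Let $\mathcal H$ be a class of classifiers with at most $N$ distinct restrictions to $Q$. There is a $(k,\gamma)$-separable dataset on which every $h\in\mathcal H$ has robust error at least*
$$\frac12-\sqrt{\frac{\ln(2N)}{2n}}.$$
*In particular, for $\epsilon\le1/3$,*
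$$S(d,k,\epsilon)\ge\frac{\exp\big(m/(6k^6)\big)}{108\ln(d+2)}.$$

Hence any fixed encoding of classifiers, such as forests or neural networks, needs $\Omega(n)$ bits to reach robust error $1/3$.

The dependence on $\epsilon$ comes from taking $\theta>0$ and using the following estimate.

**Claim 1.** *Every tree $h$ of size at most $s$ satisfies $\Pr_{\nu_\theta}[h(\tilde x)\ne y]\ge\frac14(1-\theta^2)^{\log_2s}$.*

## 5 From Local to Linear Separability

We now show that the random dataset is essentially the worst one. The proofs for this section are in Section A.2.

### 5.1 Exceptional features

Let $\phi_\rho(x)$ be the vector $x/(1-\rho)$ with each coordinate clipped to $[-1,1]$. A set $E$ of examples has *margin $\theta$ at radius $\rho$* if
$$\{(\phi_\rho(x'),y):\ (x,y)\in E,\ x'\in\mathbb B(x,\rho)\}$$
is $\theta$-linearly separable. For $\rho=0$ this says that $E$ itself is $\theta$-linearly separable.

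**Theorem 4.** *Let $D$ be $(k,\gamma)$-separable and let $0<\theta<g$. There is a set $F\subseteq[d]$ with*
$$|F|\le16\,d\,e^{-kI(g,\theta)}$$
*such that, for every $c\in\mathbb R^F$, the cell*
$$D_c=\{(x,y)\in D:\ |x_i-c_i|\le\rho\text{ for all }i\in F\}$$
*has margin $\theta$ at radius $\rho$.*

The same set $F$ serves all cells, and it does not depend on $\mu$. If the bound on $|F|$ is below $1$, then $F$ is empty and the only cell is $D$.

Algorithm 1 finds $F$ in $O(k|D|^2d)$ operations. It collects pairs of a positive example $x$ and a negative example $z$, trying to keep the two class averages close. For $i\in[d]$ and $\sigma\in\{-1,1\}$, it accumulates
$$u_{i,\sigma}(x,z)=\frac{\sigma(x_i-z_i)-2\rho}{1-\rho}.$$
A feature that is about to separate the averages is frozen, which means that the next pair must be $2\rho$-close on it. An exponential potential keeps the number of frozen features small.

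> **Algorithm 1** (Exceptional features)
>
> **input:** a $(k,\gamma)$-separable dataset $D$, a radius $\rho$, and $\theta\in(0,g)$
> **output:** a set $F$ of features
>
> Set $L=\lfloor k/2\rfloor$, $\ t=\operatorname{artanh}g-\operatorname{artanh}\theta$, $\ M=\cosh t+\theta\sinh t$, and $A_{i,\sigma}=0$ for all $i,\sigma$.
>
> Repeat $L$ times:
>
> 1. Let $F=\{i:\ \max_\sigma A_{i,\sigma}\ge2Lg-2\}$.
> 2. Search for $(x,+1),(z,-1)\in D$ such that $|x_i-z_i|\le2\rho$ for all $i\in F$, and
> $$\sum_{i,\sigma}e^{t(A_{i,\sigma}+u_{i,\sigma}(x,z))}\le M^2\sum_{i,\sigma}e^{tA_{i,\sigma}}.$$
> 3. If there is no such pair, **return** $F$. Otherwise add $u_{i,\sigma}(x,z)$ to each $A_{i,\sigma}$.

### 5.2 Risk score

Within a cell, a short robust risk score can be obtained by sampling conditions.

**Claim 2.** *Suppose $E$ has margin $\theta$ at radius $\rho$. For every $T\geq1$ there is a random risk score $f$ of length $T$ such that each $(x,y)\in E$ satisfies*
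$$\Pr_f\big[\exists x'\in\mathbb B(x,\rho):\ f(x')\ne y\big]\le e^{-T\theta^2/2}.$$

### 5.3 Decision tree

Our tree first locates the exceptional features on a grid, and then evaluates the risk score of the resulting cell. A perturbation may send an example to many different cells. We therefore make the risk scores long enough for all of them to be correct simultaneously on most examples.

**Theorem 5.** *There is $C=C(\gamma,\rho)$ such that for all $d\ge1$, $k\ge2$ and $0<\epsilon\le1/3$,*
$$\ln S(d,k,\epsilon)\le C\min\Big\{d,\ k^2\Big(m\ln k+\ln\frac1\epsilon\Big)\Big\}.$$

## 6 Tradeoffs

The exponents in Theorems 2 and 4 coincide for every $\theta$. This locates the threshold for interpretability and describes both sides of it.

**Theorem 6.** *Fix $0<\epsilon<1/4$. Let $d\to\infty$ with $k/\ln d\to\alpha\in[0,\infty]$.*

*(a) If $\alpha<1/I(g)$, then*
$$S=\exp\big(d^{\,1-\alpha I(g)+o(1)}\big).$$
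*Moreover, there are $(k,\gamma)$-separable datasets on which every risk score, of any length, has robust error at least $1/2-o(1)$.*

*(b) If $\alpha>1/I(g)$, let $\theta\in(0,g]$ solve $I(g,\theta)=1/\alpha$. Then*
$$\frac{1-\theta^2}{\theta^2}\ln\frac1{4\epsilon}-o(1)\ \le\ \log_2S\ \le\ \frac2{\theta^2}\ln\frac1\epsilon+1+o(1).$$
*The same bounds hold for the worst-case length of a shortest risk score with robust error at most $\epsilon$.*

Above the threshold, the guarantee of Moshkovitz et al. (2021) thus survives with an effective margin $\theta$. This margin tends to zero as $\alpha$ approaches the threshold.

The quantity $g$ decreases strictly with $\rho$. Solving $I(g)=1/\alpha$ for $\rho$ gives the critical radius for interpretable models.

**Corollary 1.** *In the setting of Theorem 6, let $1/I(\gamma)<\alpha<\infty$. Let $g_\alpha\in(0,\gamma)$ solve $I(g_\alpha)=1/\alpha$, and put*
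$$\rho^*=\frac{\gamma-g_\alpha}{1-g_\alpha}.$$
*Then $S=O(1)$ for $\rho<\rho^*$, and $S=\exp(d^{\Omega(1)})$ for $\rho^*<\rho<\gamma$.*

For example, take $\gamma=1/2$ and $k=\lceil10\ln d\rceil$, with $d$ large. Since $I(1/2)>0.13$, every $(k,\gamma)$-separable dataset has an accurate risk score of constant length. At radius $\gamma/2$ we have $g=1/3$ and $I(g)<0.057$. Robustness at that radius can therefore require more than $\exp(d^{0.43})$ leaves.

## 7 Conclusion

Linear separability can be replaced by a condition on $k$ examples at a time, without losing dimension-free models, down to $k=(1+o(1))\ln d/I(g)$ and no further. Below that level, the cost is governed by about $de^{-kI(g)}$ exceptional features. Our bounds leave a factor $\mathrm{poly}(k)$ in the logarithm of the size, and they treat the margin and the radius as constants. It would be interesting to close this gap, especially when the margin shrinks with $d$.

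## References

Adiprasito, K., Bárány, I., Mustafa, N. H., and Terpai, T. Theorems of Carathéodory, Helly, and Tverberg without dimension. *Discrete & Computational Geometry*, 2020.

Althöfer, I. On sparse approximations to randomized strategies and convex combinations. *Linear Algebra and its Applications*, 1994.

Beck, J. An algorithmic approach to the Lovász local lemma I. *Random Structures & Algorithms*, 1991.

Bressan, M., Cesa-Bianchi, N., Esposito, E., Mansour, Y., Moran, S., and Thiessen, M. A theory of interpretable approximations. *COLT*, 2024.

Freund, Y. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.

Friedman, A. D., Graham, R. L., and Ullman, J. D. Universal single transition time asynchronous state assignments. *IEEE Transactions on Computers*, 1969.

Ivanov, G. No-dimensional results of combinatorial convexity. Dimension strikes back. arXiv:2602.20035, 2026.

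Ivanov, G. and Kadets, V. Optimality of no-dimensional bounds in Banach spaces. arXiv:2607.04093, 2026.

Kearns, M. and Mansour, Y. On the boosting ability of top-down decision tree learning algorithms. *Journal of Computer and System Sciences*, 1999.

Kirchberger, P. Über Tchebychefsche Annäherungsmethoden. *Mathematische Annalen*, 1903.

Klein, P. and Young, N. E. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 2015.

Kleitman, D. J. and Spencer, J. Families of $k$-independent sets. *Discrete Mathematics*, 1973.

Lipton, R. J. and Young, N. E. Simple strategies for large zero-sum games with applications to complexity theory. *STOC*, 1994.

Lovett, S. and Meka, R. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 2015.

Moshkovitz, M., Yang, Y.-Y., and Chaudhuri, K. Connecting interpretability and robustness in decision trees through separation. *ICML*, 2021. arXiv:2102.07048.

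Schapire, R. E., Freund, Y., Bartlett, P., and Lee, W. S. Boosting the margin: a new explanation for the effectiveness of voting methods. *Annals of Statistics*, 1998.

Wang, Y., Jha, S., and Chaudhuri, K. Analyzing the robustness of nearest neighbors to adversarial examples. *ICML*, 2018.

Yang, Y.-Y., Rashtchian, C., Zhang, H., Salakhutdinov, R., and Chaudhuri, K. Adversarial robustness through local Lipschitzness. arXiv:2003.02460, 2020.

Young, N. E. Randomized rounding without solving the linear program. *SODA*, 1995.

## A Proofs

### A.1 Lower bounds

#### Proof of Theorem 2

If $n<k$, draw $k-n$ additional examples. It suffices to separate the enlarged sample. Write $\xi^j$ for the sign vector of the $j$-th example, and fix a set $J$ of $k$ indices.

**Good features.** Put
$$a=\min\Big\{k,\ \Big\lceil \frac{k(1+g)}2\Big\rceil+1\Big\},\qquad v=\frac{2a}k-1.$$
Then $g\le v\le\min\{1,g+4/k\}$. If $a<k$, then also $v\ge g+2/k$.

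Call feature $i$ *good* if exactly $a$ of the signs $(\xi_i^j)_{j\in J}$ equal $+1$. Let $\pi$ be the probability of this event. The value $a$ is a mode of $\mathrm{Bin}(k,a/k)$, so it has probability at least $1/(k+1)$ under that law. Changing the success probability to $(1+\theta)/2$ gives
$$\pi\ge \frac{e^{-kI(v,\theta)}}{k+1},$$
with the convention $0\ln0=0$.

For $0\le u<1$ we have $\partial_uI(u,\theta)=\operatorname{artanh}u-\operatorname{artanh}\theta\le\frac12\ln\frac2{1-u}$. Hence
$$I(v,\theta)-I(g,\theta)\le\int_0^{4/k}\frac12\ln\frac2s\,ds=\frac2k\ln\frac{ek}2 .$$
Since $(k+1)(ek/2)^2\le3k^3$, we obtain $\pi\ge e^{-kI(g,\theta)}/(3k^3)$.

**One example.** Fix $j\in J$ and let $Z_i=\mathbf 1[i\text{ is good}]\,(\xi_i^j-g)$. The variables $Z_i$ are independent. We claim that
$$\Pr\Big[\sum_iZ_i\le0\Big]\le e^{-\pi d/k^2}.\tag{1}$$

If $a=k$, then $Z_i>0$ for every good $i$. The probability is then $(1-\pi)^d$, and (1) holds.

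Suppose $a<k$. Given that $i$ is good, $\xi_i^j$ has mean $v\ge g+2/k$, by symmetry. Hoeffding's lemma gives
$$\mathbb E\big[e^{-2Z_i/k}\mid i\text{ is good}\big]\le e^{-4/k^2+2/k^2}\le1-\frac1{k^2}.$$
Thus $\mathbb E\,e^{-2Z_i/k}\le1-\pi/k^2$, and Markov's inequality proves (1).

**All subsets.** By the bounds on $\pi$ and $n$, the right side of (1) is at most $n^{-2k}$. The number of pairs $(J,j)$ is $k\binom{\max\{n,k\}}{k}\le n^k$. So all the sums are positive with probability at least $1-n^{-k}\ge3/4$.

On this event every $J$ has a good feature. Let $w$ be the uniform probability vector on the good features of $J$. For every $j\in J$ we have $w\cdot\xi^j>g$, and therefore
$$y^j\,w\cdot x^j=\rho+(1-\rho)\,w\cdot\xi^j>\rho+(1-\rho)g=\gamma.\qquad\blacksquare$$

#### Proof of Theorem 3

**From the distribution to a sample.** We treat general $\theta$, for later use. Let $\theta$ and $n$ satisfy the assumptions of Theorem 2. Draw $n$ examples from $\nu_\theta$ and let $\mu$ be their empirical distribution.

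Since $\tilde x\in\mathbb B(x,\rho)$, the robust error of $h$ is at least the fraction of indices $j$ with $h(\tilde x^j)\ne y^j$. This fraction depends only on the restriction of $h$ to $Q$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ every $h\in\mathcal H$ has robust error at least
$$\Pr_{\nu_\theta}[h(\tilde x)\ne y]-\sqrt{\frac{\ln(2N)}{2n}}.\tag{2}$$
By Theorem 2, some $(k,\gamma)$-separable sample has this property. For $\theta=0$ the probability in (2) equals $1/2$, which proves the first statement.

**Counting trees.** On $Q$, a test is either constant or reads the sign of one coordinate. Remove the constant tests. A tree of size at most $s$ is then described, in preorder, by at most $2s-1$ symbols from an alphabet of size $d+2$. So we may take $N=(d+2)^{2s}$.

Let $n=\lfloor\exp(m/(6k^6))\rfloor$. If $n<2$, the claimed bound is below $1$ and there is nothing to prove. Otherwise, robust error at most $1/3$ forces
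$$\frac n{18}\le\ln(2N)\le3s\ln(d+2).$$
The bound follows because $n\ge\frac12\exp(m/(6k^6))$. $\blacksquare$

#### Proof of Claim 1

Prune the tree, without changing it on $Q$, so that every test reads a sign and no path reads a coordinate twice. For a leaf $\lambda$ of depth $d_\lambda$, let $p_\lambda$ and $q_\lambda$ be the probabilities that $\tilde x$ reaches it given $y=+1$ and given $y=-1$. Then
$$p_\lambda q_\lambda=\Big(\frac{1-\theta^2}4\Big)^{d_\lambda}.$$

The numbers $2^{-d_\lambda}$ form a distribution on at most $s$ leaves. Its entropy is $\sum_\lambda2^{-d_\lambda}d_\lambda\le\log_2s$. By Jensen's inequality,
$$\sum_\lambda\sqrt{p_\lambda q_\lambda}=\sum_\lambda2^{-d_\lambda}(1-\theta^2)^{d_\lambda/2}\ge(1-\theta^2)^{(\log_2s)/2}.$$
By Cauchy–Schwarz,
$$\Big(\sum_\lambda\sqrt{p_\lambda q_\lambda}\Big)^2\le\sum_\lambda\min\{p_\lambda,q_\lambda\}\sum_\lambda\max\{p_\lambda,q_\lambda\}\le2\sum_\lambda\min\{p_\lambda,q_\lambda\}.$$
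The error is at least $\frac12\sum_\lambda\min\{p_\lambda,q_\lambda\}$, and the claim follows. $\blacksquare$

### A.2 Upper bounds

#### Proof of Theorem 4

We analyze Algorithm 1. Note that $t>0$ and $M\ge1$.

**The algorithm returns.** We show by induction that $A_{i,\sigma}<2Lg$ at all times. This holds initially. Consider an update.

- If $i\in F$, then $u_{i,\sigma}(x,z)\le0$, so $A_{i,\sigma}$ does not increase.
- If $i\notin F$, then $A_{i,\sigma}<2Lg-2$ before the update, and $u_{i,\sigma}(x,z)\le2$.

Suppose that all $L$ searches succeed. Let $\bar x$ and $\bar z$ be the averages of the chosen positive and negative examples, counted with multiplicity. For all $i$ and $\sigma$,
$$\sigma(\bar x_i-\bar z_i)=2\rho+\frac{1-\rho}LA_{i,\sigma}<2\rho+2(1-\rho)g=2\gamma.$$
So $\|\bar x-\bar z\|_\infty<2\gamma$, and the chosen examples are not $\gamma$-linearly separable. There are at most $2L\le k$ of them, a contradiction. Hence some search fails and a set $F$ is returned.

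**The set $F$ is small.** The choice of $t$ gives $e^{2t}=\frac{(1+g)(1-\theta)}{(1-g)(1+\theta)}$. Since $M=\frac{1+\theta}2e^t+\frac{1-\theta}2e^{-t}$, it follows that
$$\frac{e^t}M=\frac{1+g}{1+\theta}\le2,\qquad\frac{e^{-t}}M=\frac{1-g}{1-\theta},\qquad I(g,\theta)=tg-\ln M.$$

The potential $\sum_{i,\sigma}e^{tA_{i,\sigma}}$ starts at $2d$ and grows by a factor of at most $M^2$ per update. At most $L-1$ updates precede the return. Each $i\in F$ contributes at least $e^{t(2Lg-2)}$ to the potential. Therefore
$$|F|\le2d\,M^{2L-2}e^{-t(2Lg-2)}=2d\Big(\frac{e^t}M\Big)^2e^{-2L\,I(g,\theta)}\le16\,d\,e^{-kI(g,\theta)}.$$
The last step uses $2L\ge k-1$ and $I(g,\theta)\le\ln2$.

**Every cell has a margin.** Suppose $D_c$ does not have margin $\theta$ at radius $\rho$. Then it contains both labels, and the two relevant convex hulls are at distance less than $2\theta$. Writing convex combinations as expectations, we obtain independent, finitely supported random pairs $(x,x')$ and $(z,z')$ such that

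- $x$ is a positive example of $D_c$ and $x'\in\mathbb B(x,\rho)$;
- $z$ is a negative example of $D_c$ and $z'\in\mathbb B(z,\rho)$;
- $\|\mathbb E\,\phi_\rho(x')-\mathbb E\,\phi_\rho(z')\|_\infty<2\theta$.

Fix $i$ and $\sigma$, and put $U=\sigma\phi_\rho(x')_i$ and $V=\sigma\phi_\rho(z')_i$. Then
$$\frac{\sigma x_i-\rho}{1-\rho}\le\min\Big\{1,\frac{\sigma x'_i}{1-\rho}\Big\}\le U,\qquad\frac{\sigma z_i+\rho}{1-\rho}\ge\max\Big\{-1,\frac{\sigma z'_i}{1-\rho}\Big\}\ge V.$$
Hence $u_{i,\sigma}(x,z)\le U-V$.

By convexity, $e^{ts}\le\cosh t+s\sinh t$ for $s\in[-1,1]$. Using independence and then the AM–GM inequality,
$$\begin{aligned}\mathbb E\,e^{tu_{i,\sigma}(x,z)}&\le(\cosh t+\mathbb EU\,\sinh t)(\cosh t-\mathbb EV\,\sinh t)\\&\le\Big(\cosh t+\frac{\mathbb EU-\mathbb EV}2\sinh t\Big)^2\le M^2.\end{aligned}$$

Multiply by $e^{tA_{i,\sigma}}$, using the values at the time of return, and sum over $i$ and $\sigma$. Some pair $(x,z)$ in the support then satisfies the potential inequality of step 2. Both examples lie in $D_c$, so they are $2\rho$-close on $F$. The last search should therefore have succeeded, a contradiction. $\blacksquare$

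#### Proof of Claim 2

**Sampling conditions.** Let $(w,b)$ witness the margin. Draw a feature $i$ with probability $|w_i|$, and a threshold $a$ uniformly from $[-(1-\rho),1-\rho]$. Set
$$h(x)=\operatorname{sign}(w_i)\,\big(2\cdot\mathbf 1[x_i\ge a]-1\big).$$
Then $\mathbb E\,h(x)=w\cdot\phi_\rho(x)$ for every $x\in\mathbb R^d$.

Take independent copies $h_1,\dots,h_T$, and let $f(x)=+1$ exactly when $\sum_jh_j(x)+Tb>0$. After rescaling, this is a risk score with weights $\pm1$. Its weighted sum of conditions is an integer, so the bias can be taken to be an integer.

**Robustness.** Fix $(x,y)\in E$, and let $x^*=x-y\rho\operatorname{sign}(w)$, with the sign taken coordinatewise. Each $h_j$ is monotone in its feature, in the direction given by $w$. Hence $yh_j(x')\ge yh_j(x^*)$ for all $j$ and all $x'\in\mathbb B(x,\rho)$.

An error anywhere in the ball thus implies $y\big(\sum_jh_j(x^*)+Tb\big)\le0$. This quantity has mean $Ty(w\cdot\phi_\rho(x^*)+b)\ge T\theta$. Hoeffding's inequality bounds the probability by $e^{-T\theta^2/2}$. $\blacksquare$

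#### Proof of Theorem 5

Implicit constants depend only on $\gamma$ and $\rho$.

**The grid.** Let $0<\eta<\gamma-\rho$, $\rho'=\rho+\eta$ and $q=\lceil1/\eta\rceil$. Divide $[-1,1]$ into $q$ equal intervals and record their midpoints. Then extend the two outer intervals to infinity.

For $F\subseteq[d]$, a tree with $q^{|F|}$ leaves determines the interval of every feature in $F$. Index its leaves by their midpoint vectors $c$, and define the cells $D_c$ with radius $\rho'$.

Suppose that $(x,y)\in D$ and that $x'\in\mathbb B(x,\rho)$ reaches leaf $c$. For $i\in F$, clipping $x'_i$ to $[-1,1]$ gives a number within $\rho$ of $x_i$ and within $\eta$ of $c_i$. Hence $(x,y)\in D_c$.

**The bound $O(d)$.** Take $F=[d]$ and $\eta=(\gamma-\rho)/2$. Two examples in one cell are within $2\rho'<2\gamma$ of each other, so they have the same label. Give each leaf the label of its cell, or any label if the cell is empty. This tree has robust error $0$ and size $q^d$.

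**Parameters for the second bound.** Take
$$\eta=\frac{\gamma-\rho}{2k},\qquad g'=\frac{\gamma-\rho'}{1-\rho'},\qquad\theta=\frac g{2k}.$$
Then $\theta<g(1-\frac1{2k})\le g'\le g$. The definition of $I$ gives $I(g',\theta)\ge I(g')-\theta$. Since the derivative of $I(\cdot)$ is $\operatorname{artanh}$, we get
$$kI(g',\theta)\ge kI(g)-\tfrac12(1+\operatorname{artanh}g).$$
By Theorem 4 at radius $\rho'$, there is a set $F$ with $|F|=O(m)$ whose cells all have margin $\theta$ at radius $\rho'$.

**The tree.** At each leaf $c$ of the grid tree for $F$, attach the random risk score that Claim 2 provides for $D_c$, with length
$$T=\Big\lceil\frac2{\theta^2}\Big(|F|\ln q+\ln\frac1\epsilon\Big)\Big\rceil.$$
The tree can err on $\mathbb B(x,\rho)$ only if the risk score of some cell containing $(x,y)$ does. For each example, this has probability at most $q^{|F|}e^{-T\theta^2/2}\le\epsilon$. Averaging over $\mu$ shows that some outcome has robust error at most $\epsilon$.

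The size of the tree is at most $q^{|F|}2^T$. Since $\ln q=O(\ln k)$ and $\theta^{-2}=O(k^2)$, its logarithm is $O\big(k^2(m\ln k+\ln\frac1\epsilon)\big)$. $\blacksquare$

### A.3 Tree size and tradeoffs

#### Proof of Theorem 1

Because $k\ge2$, constant factors can be absorbed into $k^C$. The upper bound therefore follows from Theorem 5.

For the lower bound, first note that $S\ge2$. This is witnessed by the uniform distribution on $\{(\mathbf 1,+1),(-\mathbf 1,-1)\}$.

**The term $m$.** Since $d\le2^km$, we have $\ln(d+2)\le k+m$. Theorem 3 gives
$$\ln S\ge\frac m{6k^6}-5-\ln(k+m).$$
If $m\ge10^4k^{12}$, then $5+\ln(k+m)\le\sqrt m\le m/(12k^6)$, and so $\ln S\ge m/(12k^6)$. Otherwise we use $\ln S\ge\ln2$. In both cases
$$\ln S\ge\frac m{2\cdot10^4\,k^{12}}.\tag{3}$$

**The term $\ln(1/\epsilon)$.** Let $g<\theta<1$, and condition $\nu_\theta$ on the event $\frac1d\sum_i\xi_i\ge g$. By Hoeffding's inequality, this event fails with probability at most $\delta=e^{-d(\theta-g)^2/2}$. The conditioned dataset is $\gamma$-linearly separable, with $w=\mathbf 1/d$ and $b=0$.

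A tree $h$ with robust error at most $\epsilon$ on this dataset has $\Pr_{\nu_\theta}[h(\tilde x)\ne y]\le\epsilon+\delta$. By Claim 1, for every $k$,
$$\log_2S\ \ge\ \frac{\ln\frac1{4(\epsilon+\delta)}}{\ln\frac1{1-\theta^2}}.\tag{4}$$
Take $\theta=(1+g)/2$. The numerator is then at least $\min\{\ln\frac1\epsilon,\ d(1-g)^2/8\}-\ln8$. Together with $S\ge2$, this gives $\ln S=\Omega(\min\{d,\ln\frac1\epsilon\})$.

Finally, $\Lambda\le m+\min\{d,\ln\frac1\epsilon\}$. Combining the last bound with (3) proves the theorem. $\blacksquare$

#### Proof of Theorem 6

**Below the threshold.** Here $k=O(\ln d)$, and both $m$ and $\Lambda$ equal $d^{1-\alpha I(g)+o(1)}$. The estimate of $S$ follows from Theorem 1.

On $Q$, every risk score is a linear threshold function. These functions have VC dimension at most $d+1$. By Sauer's lemma they have at most $(2^d+1)^{d+1}\le2^{(d+1)^2}$ restrictions to $Q$. Theorem 3, with $n=\exp(d^{\Omega(1)})$, gives robust error at least $1/2-o(1)$.

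**Above the threshold: upper bound.** Fix $0<\theta'<\theta$. Then $\alpha I(g,\theta')>1$, so $16de^{-kI(g,\theta')}<1$ for large $d$. The set $F$ in Theorem 4 is then empty, and the whole dataset has margin $\theta'$ at radius $\rho$.

By Claim 2 and averaging over $\mu$, some risk score of length $\lceil2\ln(1/\epsilon)/\theta'^2\rceil$ has robust error at most $\epsilon$. Now let $\theta'\uparrow\theta$.

**Above the threshold: lower bound.** Suppose first that $\alpha<\infty$, and fix $\theta'\in(\theta,g)$. Then $\alpha I(g,\theta')<1$. So for large $d$, Theorem 2 applies to $\nu_{\theta'}$ with $n=d$.

Let $s$ be the largest integer with $\frac14(1-\theta'^2)^{\log_2s}>\epsilon$. It exists because $\epsilon<1/4$, and it does not depend on $d$. Apply (2) to the trees of size at most $s$. Since $N=(d+2)^{2s}$, the square-root term tends to zero. By Claim 1, for large $d$ all these trees have robust error above $\epsilon$ on the resulting dataset. Hence
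$$\log_2S\ge\log_2(s+1)\ge\frac{\ln\frac1{4\epsilon}}{\ln\frac1{1-\theta'^2}}\ge\frac{1-\theta'^2}{\theta'^2}\ln\frac1{4\epsilon}.$$
Now let $\theta'\downarrow\theta$.

If $\alpha=\infty$, then $\theta=g$. Apply (4) with a fixed parameter $\theta'\in(g,1)$, let $d\to\infty$, and then let $\theta'\downarrow g$. This gives the same bound.

A risk score of length $T$ is a tree of size at most $2^T$. The upper and lower bounds therefore apply both to $\log_2S$ and to the length of risk scores. $\blacksquare$
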